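# The computational cost of the duality gap in generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\ell_1$ penalty is often preferred to an $\ell_1$ constraint in generalized eigenvalue problems because it is thought to be cheaper. We show that for global solutions the order is reversed. When the objective matrix has rank one, as in two-class discriminant analysis, the constrained problem reduces to a convex one. Yet it is NP-hard to tell whether the penalized problem selects no variables or nearly all of them, even if the constraint matrix is arbitrarily close to the identity. We then classify penalties that are smooth, increasing and unbounded functions of the $\ell_1$ norm: the rank-one problem is NP-hard if the penalty admits a duality gap, and solvable in polynomial time otherwise. For powers of the $\ell_1$ norm, the dividing exponent is two.

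## 1 Introduction

Many methods for high-dimensional data select variables by controlling the $\ell_1$ norm of a coefficient vector, through either a penalty or a constraint. For the lasso (Tibshirani 1996) the choice is a matter of convenience, since convexity makes the two solution paths coincide.

Generalized eigenvalue problems (GEP) behave differently. Gaynanova et al. (2014) show that every $\ell_1$-penalized solution is an $\ell_1$-constrained solution, and that the converse fails. Because of this duality gap, the penalized discriminant vector of Witten & Tibshirani (2011) can drop from hundreds of variables straight to zero as the tuning parameter grows. They attribute the popularity of the penalty to its lower computational cost. That comparison concerns local algorithms, whereas the duality gap concerns global solutions.

We ask which formulation is cheaper when a global solution is wanted. In particular, can one compute the point at which the drop to zero occurs? We focus on objective matrices of rank one. There the constrained problem is convex after a square root, much like the discriminant method of Fan et al. (2012), so any further difficulty is caused by the penalty alone.

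Several neighboring problems are known to be hard. Li & Xia (2026) prove NP-hardness of $\ell_1$-constrained principal component analysis with no bound on the rank. Quadratic programming with one negative eigenvalue is NP-hard (Pardalos & Vavasis 1991, Matsui 1996). Closest to our work, Chen & Xia (2026) show that minimizing a quadratic form over the $\ell_1$ ball is polynomial with one negative eigenvalue, and NP-hard with two, or with one and a linear term. Those results allow a general polytope or an indefinite objective of large rank. Here the objective matrix is semidefinite of rank one, and the feasible set is almost a Euclidean ball. For the lasso, the path can have exponentially many pieces (Mairal & Yu 2012), and tuning by validation error is NP-hard (Sharma 2026). Our problem has no validation data in which to encode an instance.

We prove

1. NP-hardness of locating the drop to zero in the rank-one $\ell_1$-penalized GEP, with a constraint matrix arbitrarily close to the identity;
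2. the existence of such problems with exponentially many separate duality gaps;
3. a dichotomy for penalties $\varphi(\|v\|_1)$, in which those with a duality gap are NP-hard and the others are polynomial;
4. NP-hardness of the $\ell_1$-constrained GEP at rank two.

Section 2 sets up the problems, and Section 3 presents a small example on which the reductions are built. Section 4 treats the $\ell_1$ penalty and Section 5 general penalties. Section 6 draws the consequences for discriminant analysis, and Section 7 discusses limitations. The proofs are in the Appendix.

## 2 Rank-one generalized eigenvalue problem

Let $Q$ be positive semidefinite and $C$ positive definite, both of size $p\times p$. The penalized and constrained problems are

$$\max_v\ \{v^\top Qv-\lambda\|v\|_1\}\quad\text{subject to}\quad v^\top Cv\le1, \tag{1}$$

$$\max_v\ v^\top Qv\quad\text{subject to}\quad v^\top Cv\le1,\ \ \|v\|_1\le\tau. \tag{2}$$

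A solution always means a global maximizer, and $f_\lambda(v)$ denotes the objective of (1). In complexity statements the data are rational. We call a problem *solvable in polynomial time* if a feasible point with value within $\zeta$ of the maximum can be found in time polynomial in the input length and $\log(1/\zeta)$. NP-hardness of an optimization problem refers to the same task.

Let $Q=dd^\top$. By symmetry, the value of (2) is $h(\tau)^2$, where

$$h(\tau)=\max\{d^\top v:\ v^\top Cv\le1,\ \|v\|_1\le\tau\}. \tag{3}$$

This is the maximum of a linear function over a convex body. Hence (2) is solvable in polynomial time by the ellipsoid method (Grötschel et al. 1988, Chapter 4).

For (1), the drop to zero occurs at

$$\lambda_0=\max_{v^\top Cv=1}\ (d^\top v)^2/\|v\|_1 .$$

If $\lambda>\lambda_0$, zero is the only solution. If $\lambda<\lambda_0$, the maximum is positive. In that case every solution has $v^\top Cv=1$, because $f_\lambda(tv)>f_\lambda(v)$ whenever $t>1$ and $f_\lambda(v)>0$.

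**Proposition 1.** *Let $R(\mu)=\max\{d^\top v-\mu\|v\|_1:v^\top Cv\le1\}$. Then $\lambda_0=4\max_{\mu\ge0}\mu R(\mu)$. If $C$ is diagonal, one can decide in polynomial time whether zero solves (1).*

## 3 A three-variable example

Let $C=I$ and $d=d_0=(2,1,1)^\top$. Denote the objective by $f^0_\lambda$ and its maximum by $P_0(\lambda)$. For $0\le s\le1$, put $r(s)=(1+2s+3s^2)^{1/2}$ and

$$u(s)=\frac{(1+s,s,s)^\top}{r(s)},\qquad \tau(s)=\|u(s)\|_1=\frac{1+3s}{r(s)},\qquad \lambda(s)=\frac{4(1-s)(1+2s)}{r(s)} .$$

Differentiation gives $\tau'=2/r^3$ and $\lambda'=-24s(1+s+s^2)/r^3$. Both functions are therefore strictly monotone, with $0\le\tau(s)-1\le2s$ and $0\le4-\lambda(s)\le12s^2$.

For $0<\lambda<4$ we have $P_0(\lambda)\ge f^0_\lambda(u(0))=4-\lambda>0$. Let $u$ be a solution with $H=d_0^\top u>0$. Since $H^2>\lambda\|u\|_1\ge\lambda H/2$, the number $\mu=\lambda/(2H)$ lies in $(0,1)$. The inequality $(d_0^\top v)^2\ge2Hd_0^\top v-H^2$ is an equality at $v=u$, so $u$ maximizes $d_0^\top v-\mu\|v\|_1$ over the unit ball. Thus $u=u(s)$ with $s=1-\mu$, and $\lambda=2\mu H=\lambda(s)$.

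It follows that $u(s)$ is a solution at $\lambda(s)$. By continuity this also holds at $s=0$, and $P_0(4)=0$. For $s,s'\in[0,\bar s]$, optimality of $u(s')$ at $\lambda(s')$ gives

$$P_0(\lambda(s))-f^0_{\lambda(s)}(u(s'))\le\{\lambda(s')-\lambda(s)\}\{\tau(s)-\tau(s')\}\le24\bar s^{\,3}. \tag{4}$$

So a whole arc of length about $\bar s$ is optimal up to an error of order $\bar s^3$. A perturbation of $C$ that acts at order $\bar s^2$ can then decide which points of the arc are best. We will choose it so that these points encode the solutions of a combinatorial problem.

## 4 Hardness of the drop to zero

The second part of Proposition 1 does not survive arbitrarily weak correlations.

**Proposition 2.** *Fix $\varepsilon>0$, and consider problem (1) with $\operatorname{rank}(Q)=1$ and $\|C-I\|_2\le\varepsilon$. It is NP-hard to distinguish between the following two cases:*

1. *zero is the only solution;*
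2. *every solution has $v^\top Cv=1$ and at least $(1-\varepsilon)p$ nonzero components.*

By Proposition 2 of Gaynanova et al. (2014), each $\lambda$ has a matching $\tau$, namely the $\ell_1$ norm of a solution of (1). Since (2) is easy, all the difficulty lies in finding this one number.

**Corollary 1.** *Under the conditions of Proposition 2, it is NP-hard to decide whether $\lambda<\lambda_0$, and NP-hard to approximate a matching $\tau$ within any multiplicative factor.*

The same construction shows how fragmented the penalized path can be. Let

$$\mathcal T=\{\|v\|_1:\ v\text{ solves (1) for some }\lambda\ge0\}.$$

The drop to zero observed by Gaynanova et al. (2014) is one gap in this set.

**Proposition 3.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For infinitely many $p$ there is a problem with $\operatorname{rank}(Q)=1$ and $\|C-I\|_2\le\varepsilon$ for which $\mathcal T$ has at least $2^{cp}$ connected components.*

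## 5 Duality gap versus tractability

The constraint $\|v\|_1\le\tau$ is unchanged if an increasing function is applied to both sides, but the corresponding penalty changes. Problem (2) therefore has a whole family of penalized versions,

$$\max_v\ \{(d^\top v)^2-\lambda\varphi(\|v\|_1)\}\quad\text{subject to}\quad v^\top Cv\le1. \tag{5}$$

We call $\varphi$ *admissible* if

- it is continuous and unbounded on $[0,\infty)$, with $\varphi(0)=0$;
- it is three times continuously differentiable on $(0,\infty)$, with $\varphi'>0$ and $\tau\varphi'(\tau)\to0$ as $\tau\downarrow0$;
- $\varphi(\tau)$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the length of the rational number $\tau$.

We say that $\varphi$ *has no duality gap* if, for every $d$, $C$ and $\tau>0$, there is $\lambda\ge0$ such that the solutions of (2) with $Q=dd^\top$ solve (5).

**Proposition 4.** *Let $\varphi$ be admissible and let $\psi(t)=\varphi(\sqrt t)$.*

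1. *If $\psi$ is convex, then $\varphi$ has no duality gap and (5) is solvable in polynomial time.*
2. *If $\psi$ is not convex, then $\varphi$ has a duality gap and (5) is NP-hard.*

Thus, unless P = NP, an admissible penalty is tractable exactly when it reproduces every constrained solution. A failure of convexity of $\psi$ on any interval, however short, is enough for hardness.

**Corollary 2.** *Let $\alpha>0$ be rational. With the penalty $\lambda\|v\|_1^\alpha$, the rank-one problem has a duality gap and is NP-hard if $\alpha<2$. It has no duality gap and is solvable in polynomial time if $\alpha\ge2$.*

Convexity of the penalty is not sufficient. For example, $\|v\|_1+\|v\|_1^2$ is on the hard side, as is $\log(1+\|v\|_1)$.

## 6 Variable selection in discriminant analysis

### 6.1 Two classes

In Fisher's discriminant analysis, $Q$ is the between-group covariance matrix and $C$ estimates the within-group covariance matrix. With two classes $Q=dd^\top$, where $d$ is proportional to the difference of the class means.

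Witten & Tibshirani (2011) work mainly with a diagonal $C$, for which Proposition 1 locates the drop to zero. Gaynanova et al. (2013) allow a general positive definite $C$ in order to use correlations between variables. By Proposition 2, this extension makes the penalized problem NP-hard, while the constrained problem remains convex.

Squaring the penalty removes both the duality gap and the hardness. The squared $\ell_1$ norm has been used before in sparse principal component analysis (d'Aspremont et al. 2007, Qi et al. 2013). Corollary 2 shows that no smaller power achieves either goal.

### 6.2 Three classes

With three classes $Q$ can have rank two, and the constraint loses its computational advantage.

**Proposition 5.** *For every $\varepsilon>0$, problem (2) is NP-hard when $\operatorname{rank}(Q)=2$ and $\|C-I\|_2\le\varepsilon$.*

## 7 Discussion

Our results concern global solutions in the worst case, and do not say that local algorithms are slow. The reductions also rely on exponentially small differences in the objective. For the rank-one problem, very small differences are unavoidable. A solution of (1) has $\lambda\|v\|_1\le d^\top C^{-1}d$, so solving (3) on a grid of $O(1/\zeta)$ values of $\tau$ gives the maximum to within $\zeta\,d^\top C^{-1}d$, in the spirit of Vavasis (1992). Proposition 2 shows that such an approximation need not reveal which variables the estimator selects.

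The matrices in Proposition 4 are not well conditioned. We leave open whether $C$ can be taken close to the identity for every penalty on the hard side, as it can for the $\ell_1$ penalty.

## Appendix

### Construction of the instances.

We reduce from Partition, which is NP-complete (Karp 1972). Given nonnegative integers $w_1,\dots,w_n$, it asks whether $\sum_iw_i\sigma_i=0$ for some $\sigma\in\{-1,1\}^n$. The map $k(\sigma)=2^n+\sum_i2^{n-i}\sigma_i$ is a bijection onto the odd integers in $(0,2^{n+1})$. The question is therefore whether

$$K=\Big\{k(\sigma):\sum_iw_i\sigma_i=0\Big\}$$

is nonempty. We write $z_+$ and $z_-$ for positive and negative parts, and set $\operatorname{dist}(y,\emptyset)=\infty$.

The first lemma stores $\sigma$ in one real number. This idea goes back to Pardalos & Vavasis (1991) and Matsui (1996). Sugishita & Carvalho (2025) recover the digits through a geometrically weighted linear objective, and we use a quadratic analogue.

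**Lemma 1.** *Given $w$ and a rational $\eta\in(0,1/4]$, one can construct in polynomial time a rational $\gamma\in(0,1)$ and a rational quadratic form $E(x,y,z)$ on $\mathbb R\times\mathbb R\times\mathbb R^{6n}$ such that:*

*(a) the form $E(x,y,z)-\|z\|_2^2$ has operator norm at most $\eta$;*

*(b) $E(x,y,z)\ge\gamma\min\{x^2,\operatorname{dist}(y,xK)^2\}-2\eta\|z_-\|_2\|(x,y,z)\|_2$ everywhere;*

*(c) if $x>0$ and $k\in K$, there is $z\ge0$ with $E(x,kx,z)=0$ and $\|z\|_2\le kx$.*

*Proof.* Take variables $u_j^+,u_j^-$ for $j\le3n$, and put $g_j=u_j^++u_j^-$. Starting from $y_1=y-2^nx$, define for $i\le n$ the linear forms

$$\xi_i=\tfrac12(g_{3i-2}-g_{3i-1}),\qquad y_{i+1}=y_i-2^{n-i}\xi_i,$$

$$\ell_{3i-2}=y_i+x,\qquad \ell_{3i-1}=y_i-x,\qquad \ell_{3i}=\xi_i,\qquad t_i=g_{3i}-x .$$

Also put $t_{n+1}=y_{n+1}$ and $t_{n+2}=\sum_iw_i\xi_i$. All coefficients are at most $N=2^{n+1}+\sum_iw_i$ in absolute value, and $\ell_j$ involves only $x$, $y$ and the $u^\pm_{j'}$ with $j'<j$. Let $\rho=\eta/(28nN)$ and $z_j^\pm=\rho^ju_j^\pm$, and define

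$$E=\sum_{j=1}^{3n}\rho^{2j}\big[(u_j^+-u_j^--\ell_j)^2+2u_j^+u_j^-\big]+\rho^{6n+2}\sum_{i=1}^{n+2}t_i^2,\qquad \gamma=\frac{\rho^{6n+2}}{4N^2}.$$

(a) In the variables $(x,y,z)$, the forms $L_j=\rho^j\ell_j$ and $T_i=\rho^{3n+1}t_i$ have coefficients at most $\rho N$ in absolute value. Their $(4n+2)\times(6n+2)$ coefficient matrix has norm at most $7n\rho N=\eta/4$. Since

$$E-\|z\|_2^2=\sum_jL_j^2+\sum_iT_i^2-2\sum_jL_j(z_j^+-z_j^-),$$

the operator norm is at most $\eta^2/16+\eta/\sqrt2\le\eta$.

(b) First let $z\ge0$. Dropping the index $j$, each square bracket equals

$$(u^+-\ell_+)^2+(u^--\ell_-)^2+2u^+\ell_-+2u^-\ell_+\ \ge\ \tfrac12(g-|\ell|)^2 .$$

Hence $E\ge0$. With $\chi=\rho^{-3n-1}\sqrt E$, we have $|t_i|\le\chi$ and $\big|g_j-|\ell_j|\big|\le\chi$. Choose $\sigma_i\in\{-1,1\}$ with $\xi_i=\sigma_i|\xi_i|$. Then $|\xi_i-\sigma_ix|\le2\chi$, and the bounds on $t_{n+2}$ and $t_{n+1}$ give

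$$|x|\,\Big|\sum_iw_i\sigma_i\Big|\le2N\chi,\qquad |y-k(\sigma)x|\le2N\chi .$$

If $k(\sigma)\notin K$, the first inequality gives $|x|\le2N\chi$. Otherwise the second gives $\operatorname{dist}(y,xK)\le2N\chi$. This proves (b) for $z\ge0$. For general $z$, part (a) gives $E(x,y,z)\ge E(x,y,z_+)-2\eta\|z_-\|_2\|(x,y,z)\|_2$.

(c) Let $y=k(\sigma)x$ with $k(\sigma)\in K$, and set $u_j^\pm=(\ell_j)_\pm$ in order of increasing $j$. All brackets vanish and $g_j=|\ell_j|$. By induction $y_i=x\sum_{l\ge i}2^{n-l}\sigma_l$. Indeed, this number has sign $\sigma_i$ and modulus at least $x$, so $\xi_i=\sigma_ix$. Hence all $t_i$ vanish and $E=0$. Finally, (a) gives $(1-\eta)\|z\|_2^2\le\eta(x^2+y^2)$, so $\|z\|_2\le y$. □

For a small rational constant $\beta\in(0,10^{-5}]$, define

$$\delta=\beta\gamma/8^{n+1},\qquad \Delta=2^{n+1}\delta,\qquad \Gamma=\gamma\delta^2. \tag{6}$$

Then $\Delta^3=\beta\Gamma$, $\Gamma\le\Delta$ and $\sqrt{6n}\,\Delta\le\beta$. Also $k\delta<\Delta$ for all $k\in K$.

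Propositions 2, 3 and 5 use a common matrix $C$. We may assume that $\varepsilon\le1/10$ is rational. Let $m$ be the smallest perfect square with $m\ge864n/\varepsilon^2$, let $p=3m+6n$, and apply Lemma 1 with $\eta=\varepsilon/(100p)$. Write $v=(a_1,a_2,a_3,z)$ with $a_i\in\mathbb R^m$. Define the block sums $A=(A_1,A_2,A_3)^\top$ by

$$A_1=\mathbf 1^\top a_1+\mathbf 1^\top z,\qquad A_2=\mathbf 1^\top a_2,\qquad A_3=\mathbf 1^\top a_3,$$

and define $C$ by

$$v^\top Cv=m\sum_{i=1}^3\|a_i\|_2^2+A_1^2-(\mathbf 1^\top a_1)^2+mE(\delta A_1,A_2,z). \tag{7}$$

Put $\nu=\|v_-\|_1$ and $e(v)=\gamma\min\{\delta^2A_1^2,\operatorname{dist}(A_2,\delta A_1K)^2\}$.

**Lemma 2.** *(a) $\|C/m-I\|_2\le\varepsilon/3$.*

*(b) If $v^\top Cv\le1$, then $\|A\|_2^2+e(v)\le1+\nu/100\le1.02$.*

*(c) Let $A\ge0$ be a unit vector with $A_1>0$ and $A_2=k\delta A_1$ for some $k\in K$. Then some $v\ge0$ with $v^\top Cv=1$ has block sums $A$.*

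*Proof.* The Cauchy–Schwarz inequality gives

$$|A_1^2-(\mathbf 1^\top a_1)^2|\le(\sqrt{6nm}+6n)\|v\|_2^2\le\frac{\varepsilon m}{6}\|v\|_2^2,\qquad \|(\delta A_1,A_2,z)\|_2^2\le p\|v\|_2^2 .$$

Together with Lemma 1(a), this proves (a).

If $v^\top Cv\le1$, then $\|v\|_2^2\le1.04/m$ by (a), so $\nu\le\sqrt p\|v\|_2\le2$. Moreover,

$$v^\top Cv\ge\|A\|_2^2+mE(\delta A_1,A_2,z),$$

with equality exactly when each $a_i$ has equal entries. By Lemma 1(b), $mE\ge e(v)-4m\eta\nu\ge e(v)-\nu/100$. This proves (b).

For (c), take $z$ from Lemma 1(c) with $x=\delta A_1$. Then $\mathbf 1^\top z\le\sqrt{6n}\,\Delta A_1<A_1$. We can therefore choose each $a_i$ nonnegative, with equal entries and the required sum. □

Replacing $(v,C,Q,\lambda,\tau)$ by $(\sqrt m\,v,\ C/m,\ Q/m,\ \lambda/\sqrt m,\ \sqrt m\,\tau)$ gives an equivalent rational problem whose constraint matrix is within $\varepsilon$ of the identity. So it suffices to work with (7).

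For Propositions 2 and 3, let $d$ have entries $2$ on $a_1$ and $z$, and entries $1$ on $a_2$ and $a_3$. Then $d^\top v=d_0^\top A$. For $k\in K$ define $s_k\le2\Delta$ by $s_k/(1+s_k)=k\delta$, and let $v^{(k)}$ be the vector given by Lemma 2(c) for $A=u(s_k)$. For every $\lambda$ we have $f_\lambda(v^{(k)})=f^0_\lambda(u(s_k))$.

**Lemma 3.** *Let $3.6\le\lambda\le4$, and let $v$ be feasible with $H=d^\top v>0$ and $f_\lambda(v)\ge0$. Then $A_1\ge1/6$ and $f_\lambda(v)\le P_0(\lambda)-e(v)$.*

*Proof.* From $H^2\ge\lambda\|v\|_1\ge\lambda H/2$ we get $H\ge\lambda/2\ge1.8$. Lemma 2(b) gives $A_2+A_3\le1.43$ and $H\le2.5$. Hence $A_1\ge1/6$, and $\mu=\lambda/(2H)$ lies in $[0.7,1]$.

Let $R_0=\|d_0-\mu\mathbf 1\|_2\in[1,\sqrt6]$. Comparing coordinates gives $H-\mu\|v\|_1=(d_0-\mu\mathbf 1)^\top A-2\mu\nu$. By Lemma 2(b) and $\|A\|_2\le(1+\|A\|_2^2)/2$,

$$H-\mu\|v\|_1\le R_0\{1+\nu/200-e(v)/2\}-2\mu\nu\le R_0\{1-e(v)/2\}.$$

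Multiplying by $2H$ and subtracting $H^2$ yields $f_\lambda(v)\le2HR_0-H^2-e(v)$. For the nonnegative unit vector $u=(d_0-\mu\mathbf 1)/R_0$,

$$2HR_0-H^2=2Hd_0^\top u-H^2-\lambda\|u\|_1\le f_\lambda^0(u)\le P_0(\lambda).\qquad\square$$

### Proofs.

*Proof of Proposition 1.* For $v\ne0$ we have $\max_{\mu\ge0}4\mu(d^\top v-\mu\|v\|_1)=(d^\top v)_+^2/\|v\|_1$. Maximizing over feasible $v$ gives the formula.

For diagonal $C$, we have $R(\mu)^2=\sum_j(|d_j|-\mu)_+^2/C_{jj}$. Zero solves (1) exactly when $16\mu^2R(\mu)^2\le\lambda^2$ for all $\mu\ge0$. This amounts to checking the sign of a rational quartic on each of at most $p$ intervals with rational endpoints. □

*Proof of Proposition 2.* Take $\beta=10^{-5}$ and $\lambda=4-\Gamma/100$. Since $P_0(4)=0$ and $\|u\|_1\le\sqrt3$ on the unit ball of $\mathbb R^3$, we have $P_0(\lambda)\le\sqrt3\,\Gamma/100<\Gamma/36$. By Lemma 3, every feasible $v$ with $d^\top v>0$ and $f_\lambda(v)\ge0$ satisfies

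$$e(v)<\Gamma/36\le\Gamma A_1^2. \tag{8}$$

If $K=\emptyset$, then $e(v)=\Gamma A_1^2$, so no such $v$ exists. By symmetry, zero is the only solution.

Now let $k\in K$. Applying (4) with $s=0$, $s'=s_k$ and $\bar s=2\Delta$ gives

$$f_\lambda(v^{(k)})\ge f_4^0(u(s_k))+\Gamma/100\ge-192\beta\Gamma+\Gamma/100>0 .$$

Hence every solution has $v^\top Cv=1$. Let $v$ be a solution with $H=d^\top v>0$. Averaging the entries of $a_i$ preserves $H$ and does not increase $\|v\|_1$. It strictly decreases $v^\top Cv$ unless the entries were already equal. So each $a_i$ has equal entries, and it remains to show that no $a_i$ vanishes.

- We have $|\mathbf 1^\top z|\le\sqrt{6n}\|v\|_2<1/6\le A_1$, so $a_1\ne0$.
- If $a_2=0$, then $e(v)=\Gamma A_1^2$, contrary to (8).
- Suppose $a_3=0$, and let $v'$ be a coordinate vector in that block. Then $\sqrt{1-mt^2}\,v+tv'$ is feasible. Its objective value has right derivative $2H-\lambda$ at $t=0$. This is positive because $H^2>\lambda\|v\|_1\ge\lambda H/2$, contrary to optimality.

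Thus $v$ has at least $3m\ge(1-\varepsilon)p$ nonzero components. □

*Proof of Proposition 3.* Take $\beta=10^{-5}$ and $w=0$, so that $K$ has $2^n$ elements. Let $k^*$ be the largest. By Section 3 and Lemma 3, $v^{(k)}$ solves (1) at $\lambda(s_k)$. Hence $\tau(s_k)\in\mathcal T$ for all $k\in K$.

Let $\Lambda=[\lambda(s_{k^*}),\lambda(s_1)]\subset[3.6,4)$. For $\lambda\in\Lambda$ the maximum in (1) is positive, and by (4) it is at least $P_0(\lambda)-192\beta\Gamma$. By Lemma 3, each solution with $d^\top v>0$ has $e(v)\le192\beta\Gamma$ and $A_1\ge1/6$. Since $36\cdot192\beta<1/4$, its ratio $A_2/(\delta A_1)$ is within $1/2$ of a unique $k\in K$.

Let $V_k$ consist of these solutions, over all $\lambda\in\Lambda$, for a given $k$. The set $V_k$ is compact, and so is the set $\mathcal T_k$ of its $\ell_1$ norms. Also $\tau(s_k)\in\mathcal T_k$.

The sets $\mathcal T_k$ are disjoint. Indeed, two of these solutions with the same $\ell_1$ norm have the same value of $d^\top v$, by optimality. Their midpoint is then also a solution. If they were distinct, it would have $v^\top Cv<1$, which is impossible when the maximum is positive.

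The $\ell_1$ norms of solutions are nonincreasing in $\lambda$, so the sets $\mathcal T_k$ cover $\mathcal T\cap[\tau(s_1),\tau(s_{k^*})]$. An interval covered by finitely many disjoint compact sets meets only one of them. Therefore the $2^n$ points $\tau(s_k)$ lie in different components of $\mathcal T$. Finally, $p=O(n/\varepsilon^2)$. □

*Proof of Proposition 4, part 1.* The function $h$ in (3) is concave and nondecreasing, with $0\le h(\tau)\le\|d\|_\infty\tau$. The right derivative of $t\mapsto h(\sqrt t)^2$ at $t=\tau^2$ is $\{h(\tau)/\tau\}h'_+(\tau)$. Both factors are nonnegative and nonincreasing. Hence $h(\sqrt t)^2$ is concave and nondecreasing, with Lipschitz constant $\|d\|_\infty^2$.

Since $\psi^{-1}$ is concave, $h(\tau)^2$ is a concave nondecreasing function of $\varphi(\tau)$. Given $\tau>0$, let $\lambda\ge0$ be a supergradient of this function at $\varphi(\tau)$. For every $v$ with $v^\top Cv\le1$,

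$$(d^\top v)^2-\lambda\varphi(\|v\|_1)\le h(\|v\|_1)^2-\lambda\varphi(\|v\|_1)\le h(\tau)^2-\lambda\varphi(\tau).$$

Every solution of (2) attains this bound, so there is no duality gap.

For any $\lambda\ge0$, the value of (5) is the maximum of the concave function $\Psi(t)=h(\sqrt t)^2-\lambda\psi(t)$ on $[0,T]$, where $T=p\operatorname{tr}(C^{-1})$ bounds $\|v\|_1^2$. We can evaluate $\Psi$ to accuracy $\zeta$ in polynomial time. Rounding $\sqrt t$ is harmless, since $h$ and the convex function $\varphi$ have Lipschitz constants of polynomial length on this range.

Apply ternary search with these approximate values. By concavity, each step lowers the maximum over the retained interval by at most $2\zeta$. Since $\psi$ is increasing, after $k$ steps the left endpoint $t_k$ satisfies

$$\Psi(t_k)\ge\max\Psi-2k\zeta-\|d\|_\infty^2(2/3)^kT .$$

Solving (3) at a close rational lower approximation of $\sqrt{t_k}$ gives the required vector. □

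*Proof of Proposition 4, part 2.* Suppose there were no duality gap, and take $p=1$, $d=1$ and $C=1/T$. Each $t_0\in(0,T)$ would maximize $t-\lambda\psi(t)$ on $[0,T]$ for some $\lambda$, necessarily positive. Then $\psi$ would have a supporting line at every point of $(0,T)$. As $T$ is arbitrary, $\psi$ would be convex. So there is a gap, and it remains to prove hardness.

**Step 1: choice of $\lambda$.** Let $D(\tau)=\tau\varphi'(\tau)/2-\varphi(\tau)$, which is continuous with $D(0)=0$. The derivative of $D(\sqrt t)$ is $t\psi''(t)$, so $D$ fails to be nondecreasing. Choose $\tau_1<\tau_2$ with

$$D(\tau_2)<M:=\max_{[0,\tau_2]}D=D(\tau_1).$$

For $c\ge M$, put $g_c=\sqrt{\varphi+c}$. Then

$$g_c-\tau g_c'=(c-D)/g_c,\qquad (g_c-\tau g_c')'=-\tau g_c''. \tag{9}$$

For $c=M$, the first expression is positive at $\tau_2$ and tends to zero as $\tau\downarrow\tau_1$. When $\tau_1=0$, this limit holds because $M=0$ and the expression lies between $0$ and $\sqrt\varphi$. Hence $g_M''(\tau_0)<0$ at some rational $\tau_0\in(\tau_1,\tau_2)$.

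Take $c$ slightly larger than $M$, so that $g_c''(\tau_0)<0$ and $\lambda=1/\{\varphi(\tau_0)+c\}$ is rational. By (9), $g_c(\tau)/\tau$ has negative derivative on $(0,\tau_0]$. After rescaling $v$ we may assume $\tau_0=1$. The strictly increasing function $g=\sqrt\lambda\,g_c$ then satisfies

$$g(1)=1,\qquad g(\tau)>\tau\ \text{ on }[0,1),\qquad \omega:=g'(1)\in(0,1),\qquad \theta:=\frac{-g''(1)}{1-\omega}>0 .$$

Up to the additive constant $1-\lambda\varphi(1)$, the objective of (5) is $F(v)=(d^\top v)^2-g(\|v\|_1)^2$. Put $A_0(b)=\sqrt{1-\theta b^2}$. The choice of $\theta$ cancels the second-order term in Taylor's formula, which gives the analogue of (4):

$$A_0(b)+\omega b-g(A_0(b)+b)=O(|b|^3). \tag{10}$$

**Step 2: the instance.** Apply Lemma 1 with $\eta=\beta$, and use the scales (6). Here $\beta$ is a sufficiently small constant depending only on $\varphi$. Constants in $O(\cdot)$ depend only on $\varphi$, and not on $\beta$ or the Partition instance.

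Finite differences of $\varphi$ give, in polynomial time, rationals $\tilde\omega$ and $\tilde\theta$ within $\Delta^3$ of $\omega$ and $\theta$. Write $v=(a,a',b,z)\in\mathbb R^{3+6n}$ and $A=a+a'+\mathbf 1^\top z$, and define

$$d^\top v=A+\tilde\omega b,\qquad v^\top Cv=A^2+\tilde\theta b^2+(b/\Delta+2a'-A)^2+E(\delta A,b,z).$$

By Lemma 1(a),

$$v^\top Cv\ge\tfrac12(A^2+\theta b^2+\|z\|_2^2)+(b/\Delta+2a'-A)^2, \tag{11}$$

so $C$ is positive definite. With $\nu=\|v_-\|_1$, we have $\|v\|_1=A+b+2\nu$.

**Step 3: the case $K\neq\emptyset$.** For $k\in K$, take

$$A=(1+\tilde\theta k^2\delta^2)^{-1/2},\qquad b=k\delta A,\qquad a'=(A-b/\Delta)/2\in[0,A/2],$$

and take $z$ from Lemma 1(c) with $x=\delta A$. Then $\mathbf 1^\top z\le\beta A$, so $a=A-a'-\mathbf 1^\top z\ge0$. Thus $v\ge0$, $v^\top Cv=1$ and $A=A_0(b)+O(\Delta^3)$. By (10), $|F(v)|=O(\Delta^3)=O(\beta)\Gamma$.

**Step 4: the case $K=\emptyset$.** We claim that $F(v)\le-(1-\omega)\Gamma/16$ for all feasible $v$. We may assume $A\ge0$ and $F(v)\ge-\Gamma$.

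By (11), $A$, $b$ and $\|z\|_2$ are $O(1)$. Since $g$ is unbounded, $F(v)\ge-\Gamma$ forces $\|v\|_1=O(1)$. In particular $a'=O(1)$, and (11) now gives $b=O(\Delta)$. By Lemma 1(b),

$$A^2\le A_0(b)^2-\Gamma A^2+O(\beta)\nu+O(\Delta^3). \tag{12}$$

Along any sequence of such instances and vectors with $\beta\to0$, every limit point of $(A,b,\nu)$ satisfies $b=0$, $0\le A\le1$ and $g(A+2\nu)\le A$. The properties of $g$ force $A=1$ and $\nu=0$. So for small $\beta$, the point $(A,b,\nu)$ lies in a small box around $(1,0,0)$, uniformly in the instance.

On this box $A^2\ge1/2$, and the function $J(A,b,\nu)=A+\omega b-g(A+b+2\nu)$ satisfies

$$(1-\omega)/2\le\partial_AJ\le1,\qquad \partial_\nu J\le-\omega .$$

From (12) and $A-A_0\le(A^2-A_0^2)/(2A_0)$, we obtain $A-A_0(b)\le-\Gamma/4+O(\beta)\nu+O(\Delta^3)$. By (10), $J(A_0(b),b,0)=O(\Delta^3)$. Therefore

$$d^\top v-g(\|v\|_1)=J(A,b,\nu)+O(\Delta^3)\le-\frac{1-\omega}{8}\Gamma+\{O(\beta)-\omega\}\nu+O(\beta)\Gamma\le-\frac{1-\omega}{16}\Gamma .$$

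Multiplying by $d^\top v+g(\|v\|_1)\ge1$ proves the claim.

For small $\beta$, Steps 3 and 4 separate the optimal values in the two cases by a constant multiple of $\Gamma$. Since $\log(1/\Gamma)$ is polynomial in the input length, solving (5) decides Partition. □

*Proof of Proposition 5.* Use the matrix (7), with $\beta$ a sufficiently small absolute constant. Let $\tau=7/5$, $u=(4,0,3)^\top/5$ and $q=25\cdot\mathbf 1-35u=(-3,25,4)^\top$. Define $Q$ by

$$v^\top Qv=\|A\|_2^2+(\mathbf 1^\top A)^2-(q^\top A)^2/481 .$$

Since $q^\top(I+\mathbf 1\mathbf 1^\top)^{-1}q=650-26^2/4=481$, the matrix $Q$ is positive semidefinite of rank two.

Let $v$ be feasible for (2), with its sign chosen so that $S=\mathbf 1^\top A\ge0$. Then $2\nu\le\tau-S$ and $\tau^2-S^2\ge\tau(\tau-S)$. Lemma 2(b) gives

$$1+\tau^2-v^\top Qv\ \ge\ e(v)+(\tau-S)+(q^\top A)^2/481. \tag{13}$$

Suppose $K=\emptyset$. If the left side of (13) is at most $1/500$, then $S\ge1.398$ and $|q^\top A|\le1$. Since $|A_3|\le1.01$, it follows that $28A_1=25S-q^\top A-21A_3\ge12$, and so $e(v)=\Gamma A_1^2\ge\Gamma/9$. As $\Gamma/9<1/500$, the value of (2) is at most $1+\tau^2-\Gamma/9$.

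Suppose $k\in K$. The circle $\{A:\|A\|_2=1,\ \mathbf 1^\top A=\tau\}$ passes through $u$ with tangent $(3,1,-4)^\top$, so $A_2/A_1$ is a smooth local parameter on it. The circle therefore contains a point $A\ge0$ with $A_2=k\delta A_1$ and $\|A-u\|_2=O(\Delta)$. At this point

$$q^\top A=35(1-u^\top A)=\tfrac{35}{2}\|A-u\|_2^2=O(\Delta^2).$$

Lemma 2(c) gives a feasible $v$ with $v^\top Qv=1+\tau^2-O(\Delta^4)\ge1+\tau^2-\Gamma/100$. Hence solving (2) decides Partition. □
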